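# The size of linear programs for the uncapacitated plant location problem on trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolen showed that the uncapacitated plant location problem on a tree with $n$ vertices is solved by a linear program with $O(n^2)$ inequalities, in which opening costs and demands occur only in the objective function. We give a star on which every program of this kind, in whatever variables, needs $\Omega(n^2)$ inequalities. If a relative error $\varepsilon\le 2^{-12}$ is allowed, the number needed in the worst case is $n\cdot\min\{n,\varepsilon^{-2/3}\}$, up to logarithmic factors. The upper bound assumes polynomially bounded integer edge lengths. For such lengths, nearly linearly many inequalities give an exact program if the tree has a bounded number of leaves, or if the demands are polynomially bounded integers fixed in advance. In the latter case the core of the location game has an extended description of that size as well.

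KEY WORDS & PHRASES: *location theory, uncapacitated plant location problem, extended formulation, nonnegative rank, core*

## 1. INTRODUCTION

Suppose that a company plans its facilities on a road network without cycles. The roads stay as they are, but opening costs and demands change from one planning period to the next. The company would like to write down one system of linear constraints for its network and afterwards change only the objective function. This paper is about how many inequalities such a system must have, and how many can be saved by accepting a small error.

Let $T$ be a tree with vertex set $V$, $|V|=n$, and distance function $d$. Every vertex is both a client and a possible facility location. Opening a facility at $s$ costs $c_s\ge0$, and client $k$ has demand $w_k\ge0$. KOLEN [9] proved that the minimum total cost of opening and transportation is the value of

$$
(1.1)\qquad
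\begin{aligned}
\min\ & \sum_s c_sx_s+\sum_k w_kt_k\\
\text{s.t. }& t_k=\sum_s d(k,s)f_{ks},\quad \sum_s f_{ks}=1, && k\in V,\\
&0\le f_{ks}\le x_s, && k,s\in V.
\end{aligned}
$$

His proof uses a reformulation due to Tamir, which also has quadratic size, as does the subtree formulation of BÁRÁNY, EDMONDS & WOLSEY [1]. Meanwhile Kolen's running time of $O(n^3)$ has been brought down to $O(n\log n)$ by SHAH & FARACH-COLTON [13]. One might therefore expect that other variables would give a much smaller program than (1.1).

We show that they do not. For relative error $\varepsilon\le2^{-12}$ and polynomially bounded integer edge lengths, the worst-case number of inequalities is

$$(1.2)\qquad n\cdot\min\{n,\varepsilon^{-2/3}\},$$

up to powers of $\log n$. In particular, an error of $n^{-3/2}$ is almost as expensive as no error at all. Lower bounds on the size of formulations have been studied for NP-hard location problems (see KOLLIOPOULOS & MOYSOGLOU [10]). We know of no earlier superlinear bound for the problem considered here.

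In Section 2 we define formulations and use Kolen's duality theorem to express their size through a single matrix.

In Section 3 we prove the lower bounds, first for exact and then for approximate formulations.

In Section 4 we give approximate formulations which attain (1.2).

In Section 5 we show that, for polynomially bounded integer data, the quadratic bound needs both many leaves and varying demands. The same argument gives a small description of Kolen's dual problem.

Two matrix factorizations used in Sections 4 and 5 are proved in the Appendix.

## 2. PROBLEM FORMULATION

We write $z_+=\max(z,0)$, and $[P]$ is 1 if the statement $P$ holds and 0 otherwise. Logarithms are to base 2, and $n\ge3$. For a nonempty set $S\subseteq V$ of open facilities let $d(k,S)=\min_{s\in S}d(k,s)$ and

$$\operatorname{cost}(S)=\sum_{s\in S}c_s+\sum_k w_kd(k,S).$$

The minimum of $\operatorname{cost}(S)$ is denoted by $\operatorname{OPT}(c,w)$. We say that $s\in S$ *serves* $k$ if $s$ is the member of $S$ nearest to $k$. Ties are broken by a fixed ordering of $V$.

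Let $0\le\varepsilon<1$. An *$\varepsilon$-formulation* for $T$ is a polyhedron $\Pi$, of any dimension, with affine maps $x,t:\Pi\to\mathbb R^V$ such that

(a) for every nonempty $S$ there is a point of $\Pi$ with $x_s=[s\in S]$ and $t_k=d(k,S)$ for all $s,k$;

(b) for all $c,w\ge0$ the inequality $c\cdot x+w\cdot t\ge(1-\varepsilon)\operatorname{OPT}(c,w)$ holds on $\Pi$.

It is *exact* if $\varepsilon=0$. Its *size* is the number of inequalities describing $\Pi$. Equations are not counted, and our upper bounds make no claim about the number of nonzero coefficients. Program (1.1) is exact and has size $2n^2$.

Condition (a) is not a real restriction. Suppose we know only that the optimal value over $\Pi$ always lies between $(1-\varepsilon)\operatorname{OPT}$ and $\operatorname{OPT}$. Add a nonnegative surplus variable to each $x_s$ and each $t_k$, at the price of $2n$ inequalities. Then (a) holds, since otherwise a separating hyperplane would give $c,w\ge0$ for which the optimal value exceeds $\operatorname{cost}(S)$.

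We need the following result. Zero costs and demands are included by continuity.

**THEOREM 2.1** (KOLEN [9, Section 5]). *For all $c,w\ge0$ there is a vector $y\ge0$ with $\sum_k y_k=\operatorname{OPT}(c,w)$ and*

$$(2.2)\qquad \hat c_s:=c_s-\sum_k\bigl(y_k-w_kd(k,s)\bigr)_+\ge0,\qquad s\in V.$$

The *nonnegative rank* $\operatorname{rk}_+M$ of a nonnegative matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. We allow infinitely many rows and columns. Nonnegative rank is subadditive, and it is submultiplicative under entrywise products. It is at most the number of distinct columns. It does not increase if rows or columns are replaced by nonnegative combinations of rows or columns.

Define a matrix $B$, with rows $(k,\rho)\in V\times\mathbb R_+$ and columns $S$, by

$$B(k,\rho;S)=d(k,S)-\rho+\sum_{s\in S}\bigl(\rho-d(k,s)\bigr)_+ .$$

These are the slacks of the classical Benders cuts (see MAGNANTI & WONG [12]). Equivalently,

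$$(2.3)\qquad B(k,\rho;S)=\sum_{s\in S}\begin{cases}(d(k,s)-\rho)_+&\text{if $s$ serves $k$,}\\ (\rho-d(k,s))_+&\text{otherwise.}\end{cases}$$

Put $B_\varepsilon(k,\rho;S)=B(k,\rho;S)+\varepsilon\rho$. The next lemma combines Theorem 2.1 with the factorization argument of YANNAKAKIS [14], in the approximate form of BRAUN, FIORINI, POKUTTA & STEURER [3].

**LEMMA 2.4.** *The least size of an $\varepsilon$-formulation lies between $\operatorname{rk}_+B_\varepsilon-1$ and $\operatorname{rk}_+B_\varepsilon+n$.*

PROOF. Let $\Pi$ have size $r$. Given $(k,\rho)$, let $w$ be the $k$-th unit vector and $c_s=(\rho-d(k,s))_+$. Then $\operatorname{cost}(S)=\rho+B(k,\rho;S)\ge\rho$. So $c\cdot x+t_k-(1-\varepsilon)\rho$ is nonnegative on $\Pi$. By Farkas' lemma it is a nonnegative combination of the constant 1 and the $r$ slacks of $\Pi$. Evaluating at the points given by (a), we get $\operatorname{rk}_+B_\varepsilon\le r+1$.

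Conversely, let $c\ge0$ and $w>0$. Take $y$ from Theorem 2.1 and put $\rho_k=y_k/w_k$. Then

$$(2.5)\qquad \operatorname{cost}(S)-(1-\varepsilon)\operatorname{OPT}(c,w)=\sum_{s\in S}\hat c_s+\sum_kw_kB_\varepsilon(k,\rho_k;S).$$

Hence the left side equals $a(c,w)\cdot b(S)$ for nonnegative vectors of length $n+\operatorname{rk}_+B_\varepsilon$. Let $\Pi$ consist of all $(x,t,z)$ with $z\ge0$ and

$$c\cdot x+w\cdot t-(1-\varepsilon)\operatorname{OPT}(c,w)=a(c,w)\cdot z\qquad\text{for all }c\ge0,\ w>0.$$

Finitely many of these equations imply the rest. The choice $z=b(S)$ gives (a). Condition (b) holds for $w>0$, and by continuity for $w\ge0$. □

A vertex $g$ is a *gate* for two vertex sets $K,L$ if it lies on every path from $K$ to $L$. We will use the standard centroid decomposition in the following form.

**LEMMA 2.6.** *Every set $V'$ of at least two vertices can be split into two sets which have a gate and contain at least $|V'|/3$ vertices each. For $V'=V$ the gate can be chosen not to be a leaf. Moreover, $V\times V$ can be partitioned into blocks $K\times L$, each with a gate, so that every vertex occurs in $O(\log n)$ blocks.*

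PROOF. Choose $g$ so that each component of $T-g$ contains at most half of $V'$. For $V'=V$ such a vertex is not a leaf. The components and $\{g\}$ divide $V'$ into parts of size at most $|V'|/2$. If one part has size at least $|V'|/3$, let it be the first set. Otherwise collect parts until this size is first reached.

For the last statement, split $V$ into $V_1,V_2$, take the blocks $V_1\times V_2$ and $V_2\times V_1$, and continue within $V_1$ and $V_2$. A singleton gives a block $\{k\}\times\{k\}$. □

## 3. LOWER BOUNDS

The obstruction is a large set of clients, each of which can be given its own facility without affecting the others.

**LEMMA 3.1.** *Let the edge lengths be positive integers, and let $K,L$ be disjoint vertex sets with a gate $g$. Suppose that the distances $d(g,s)$, $s\in L$, are distinct, and that $d(k,k')\ge d(k,s)$ for all distinct $k,k'\in K$ and all $s\in L$. Then the rows of $B$ with $k\in K$ form a matrix of nonnegative rank at least $|K||L|$.*

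PROOF. With $(k,s)\in K\times L$ associate the row $(k,d(k,s)-1)$ and the column $\{s\}\cup(K\setminus\{k\})$. They meet in an entry equal to 1. Take two different pairs $(k,s)$ and $(k',s')$, where $d(g,s)\le d(g,s')$.

*Case 1: $k\ne k'$.* The column of $(k',s')$ contains $k$, and its other members are at distance at least $d(k,s)$ from $k$. By (2.3) it has a zero in the row of $(k,s)$.

*Case 2: $k=k'$.* Put $\rho=d(k,s')-1$. Then $d(k,s)\le\rho$, while all of $K\setminus\{k\}$ is farther than $\rho$ from $k$. So the column of $(k,s)$ has a zero in the row of $(k,s')$.

It follows that no term of a nonnegative factorization is positive on two of the $|K||L|$ chosen entries. □

**EXAMPLE 3.2.** Take the star with center 0 and leaves $1,\dots,5$, where the edge to leaf $i$ has length $i$. Let $L=\{0,1,2\}$ and $K=\{3,4,5\}$. The proof selects a $9\times9$ matrix whose diagonal and off-diagonal blocks are

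$$\begin{bmatrix}1&2&3\\0&1&2\\0&0&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&0&0\\0&0&0\\1&0&0\end{bmatrix}.$$

Its rank is at most 7, but its nonnegative rank is 9. □

**THEOREM 3.3.** (i) *Every exact formulation for the star with edge lengths $1,\dots,n-1$ has size at least $\lfloor n^2/4\rfloor-1$.*

(ii) *Every tree with $n$ vertices and $\ell$ leaves can be given integer edge lengths at most $2n$ for which every exact formulation has size at least $\ell n/6-1$.*

PROOF. We apply Lemmas 2.4 and 3.1. For (i), let $L$ consist of the $\lfloor n/2\rfloor$ vertices nearest to the center, the center included, and let $K$ be the rest.

For (ii), split $V$ by Lemma 2.6, with gate $g$. One of the two sets contains at least $\ell/2$ leaves. Let $K$ consist of these leaves, and let $L$ be the other set. Number the vertices of $T-K$ by $0,1,2,\dots$ in breadth-first order from $g$, and choose the lengths so that the distance of each from $g$ is its number. Give the edges at $K$ length $2n$. Then $d(k,k')\ge4n\ge d(k,s)$, as required. □

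Lemma 3.1 is a fooling-set argument (see FIORINI, KAIBEL, PASHKOVICH & THEIS [5]). Fooling sets of size quadratic in the rank were constructed, with different matrices, by FRIESEN, HAMED, LEE & THEIS [6].

Such arguments rely on zero entries, which disappear when $\varepsilon>0$. We replace them by a random choice of columns and an entropy estimate. Entropy was used for other approximate formulations by BRAVERMAN & MOITRA [4].

**THEOREM 3.4.** *For $0<\varepsilon\le2^{-12}$ there is a star with $n$ vertices and integer edge lengths at most $n$ on which every $\varepsilon$-formulation has size*

$$\Omega\bigl(n\cdot\min\{n,\varepsilon^{-2/3}\}/\log^4n\bigr).$$

*The implied constant is absolute.*

PROOF. Put

$$m=\min\{\lfloor(n-1)/2\rfloor,\lfloor\varepsilon^{-2/3}\rfloor\},\qquad N=n-1-m,\qquad\delta=2\varepsilon m.$$

Then $\delta\le1/8$ and $\delta\sqrt m\le2$. The star has leaves $s_1,\dots,s_m$ at distances $1,\dots,m$ from the center, and a set $K$ of $N$ further leaves at distance $m$.

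Let $M$ be the following submatrix of $B_\varepsilon$. Row $(k,p)$, for $k\in K$ and $1\le p\le m$, has $\rho=m+p-1$. Column $(U,i)$, for $U\subseteq K$ and $1\le i\le m$, is the set $\{s_i\}\cup(K\setminus U)$. The entry of $B$ is $(i-p+1)_+$ if $k\in U$ and $(p-1-i)_+$ otherwise. Since $\varepsilon\rho\le\delta$, we have

$$(3.5)\qquad
\begin{aligned}
&1\le M\le2&&\text{if $i=p$ and $k\in U$,}\\
&M\le\delta&&\text{if $i=p$ and $k\notin U$, or if $i<p$ and $k\in U$,}\\
&M\le2m&&\text{always.}
\end{aligned}$$

Let $M=\sum_{\tau=1}^r a_\tau(k,p)\,b_\tau(U,i)$ be a shortest nonnegative factorization, so that $r\le Nm$. By Lemma 2.4 it suffices to prove $r=\Omega(Nm/\log^4n)$.

For a uniformly random $U\subseteq K$ define

$$\beta_\tau(i)=\mathbb E\,b_\tau(U,i),\quad \beta^+_\tau(k,i)=\mathbb E(b_\tau(U,i)\mid k\in U),\quad\beta^-_\tau(k,i)=\mathbb E(b_\tau(U,i)\mid k\notin U).$$

Thus $\beta^+_\tau+\beta^-_\tau=2\beta_\tau$. The *value* of a triple $(\tau,k,p)$ is $a_\tau(k,p)\beta^+_\tau(k,p)$, which is at most 2. The triple is *active* if its value is at least $1/(4r)$ and $\beta^+_\tau(k,p)\ge2\beta^-_\tau(k,p)$.

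For fixed $(k,p)$ the values add up to at least 1, by (3.5). Inactive triples account for at most $1/4+2\delta\le1/2$ of this. Therefore the active triples have total value at least $Nm/2$.

*Step 1: few clients are biased.* Call $k'\in K$ *biased* for $(\tau,p)$ if

$$\beta^+_\tau(k',p)\le\tfrac23\beta_\tau(p)\quad\text{or}\quad\beta^+_\tau(k',p)\ge\tfrac43\beta_\tau(p).$$

Suppose that $(\tau,k,p)$ is active. Then $k$ satisfies the second inequality. Furthermore

$$(3.6)\qquad a_\tau(k,p)\beta_\tau(p)\ge1/(8r),$$

whereas $a_\tau(k,p)b_\tau(U,p)\le2$ for every $U$. The probability distribution $2^{-N}b_\tau(U,p)/\beta_\tau(p)$ is therefore bounded by $16r\,2^{-N}$, and its entropy is at least $N-\log(16r)$.

Under this distribution a biased client belongs to $U$ with probability at most $1/3$ or at least $2/3$. Its indicator then has entropy less than $12/13$. By subadditivity of entropy, at most $J:=13\log(16r)$ clients are biased for $(\tau,p)$.

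*Step 2: classes.* If $(\tau,k,p)$ and $(\tau,k',p')$ are active, then $a_\tau(k',p')\beta_\tau(p)\le2m$. So (3.6) gives $a_\tau(k',p')\le16rm\,a_\tau(k,p)$.

Put two active triples in the same class if they agree in $\tau$, in $\lfloor\log a_\tau(k,p)\rfloor$, and in the rounded-down logarithm of their value. The number of nonempty classes is $C=O(r\log^2n)$. If $v_\Gamma$ is the least value in class $\Gamma$, then

$$(3.7)\qquad\sum_\Gamma v_\Gamma|\Gamma|\ge Nm/4.$$

Call $\Gamma$ *large* if $|\Gamma|\ge2J$. The other classes contribute at most $4JC$ to (3.7).

*Step 3: a large class contributes to many small entries.* Join two members $(\tau,k,p)$ and $(\tau,k',p')$ of $\Gamma$ by an edge if $p<p'$ and $\beta^+_\tau(k',p)>\frac23\beta_\tau(p)$.

Two members with the same client are always joined, so the members of an independent set have distinct clients. Let $p$ be the least third coordinate in such a set. All its clients are biased for $(\tau,p)$: those with third coordinate $p$ because they are active, and the others because an edge is missing. Hence independent sets have at most $J$ members. By Turán's theorem a large class has at least

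$$\tfrac12|\Gamma|\bigl(|\Gamma|/J-1\bigr)\ge|\Gamma|^2/(4J)$$

edges. Each edge satisfies

$$(3.8)\qquad a_\tau(k',p')\beta^+_\tau(k',p)\ge\tfrac12a_\tau(k,p)\cdot\tfrac23\beta_\tau(p)\ge v_\Gamma/6.$$

On the other hand, (3.5) gives

$$(3.9)\qquad\sum_\tau a_\tau(k',p')\beta^+_\tau(k',p)\le\delta\qquad\text{whenever }p<p'.$$

In particular $v_\Gamma\le6\delta$ for every large class.

A quadruple $(\tau,k',p',p)$ belongs to at most $J$ edges in all, because $k$ must be biased for $(\tau,p)$. Summing (3.9) over the at most $Nm^2/2$ choices of $(k',p',p)$ and using (3.8), we obtain

$$\sum_{\Gamma\text{ large}}v_\Gamma|\Gamma|^2\le12J^2\delta Nm^2.$$

*Step 4: conclusion.* By the Cauchy–Schwarz inequality and $\delta\sqrt m\le2$,

$$\sum_{\Gamma\text{ large}}v_\Gamma|\Gamma|\le(6\delta C)^{1/2}(12J^2\delta Nm^2)^{1/2}\le17J\sqrt{CNm}.$$

Now (3.7) yields $Nm/4\le4JC+17J\sqrt{CNm}$. Hence $C=\Omega(Nm/J^2)$. Since $J=O(\log n)$ and $C=O(r\log^2n)$, the theorem follows. □

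## 4. APPROXIMATE FORMULATIONS

In this section and the next, the edge lengths are positive integers and $\Lambda\ge2$ is an integer upper bound on the diameter of $T$.

The matrix $B$ is built from the functions $(d-\rho)_+$ and $(\rho-d)_+$. Interpolating them on a grid takes about $1/\varepsilon$ terms. The following theorem, proved in the Appendix, does better.

**THEOREM 4.1.** *For $0<\eta\le1/2$ there are nonnegative matrices $\varphi^+(p,x)$ and $\varphi^-(p,x)$, indexed by $p,x\in[0,1)$ and of nonnegative rank $O(\eta^{-2/3}\log^2(1/\eta))$, such that*

$$\varphi^+-\varphi^-=x-p\qquad\text{and}\qquad\min(\varphi^+,\varphi^-)\le\eta.$$

The exponent is familiar from approximation by linear subspaces (see KASHIN [8]). Here the factors must also be nonnegative, and the difference must be exactly $x-p$.

**COROLLARY 4.2.** *For $\rho\ge0$ and $d\in\{0,\dots,\Lambda\}$ there are numbers $e(\rho,d)\in[0,2\eta\rho]$ such that both matrices*

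$$(d-\rho)_++e(\rho,d)\qquad\text{and}\qquad(\rho-d)_++e(\rho,d)$$

*have nonnegative rank at most $r_\eta=O(\eta^{-2/3}\log^2(1/\eta)\log\Lambda)$.*

PROOF. Divide the rows with $1\le\rho\le\Lambda$ into $O(\log\Lambda)$ ranges $m/2\le\rho<m$, where $m$ is a power of 2. In such a range put $e=m\min(\varphi^+,\varphi^-)(\rho/m,d/m)$ for $d<m$. The two matrices then equal $m\varphi^+$ and $m\varphi^-$. For $d\ge m$ put $e=0$ and use $d-\rho=(d-m)+(m-\rho)$.

In the remaining rows put $e=0$. For $\rho<1$ the matrices are $(d-1)_++(1-\rho)[d\ge1]$ and $\rho[d=0]$. For $\rho>\Lambda$ they are $0$ and $(\rho-\Lambda)+(\Lambda-d)$. □

**THEOREM 4.3.** *For $0<\varepsilon<1$, every tree with integer edge lengths and diameter at most $\Lambda$ has an $\varepsilon$-formulation of size*

$$O\bigl(\min\{n^2,\ n\,\varepsilon^{-2/3}\log^4n\log\Lambda\}\bigr).$$

PROOF. Program (1.1) gives the first bound, so we may assume $\varepsilon\ge n^{-3/2}$. Take the blocks of Lemma 2.6. Let $\lambda_k$ be the number of blocks $K\times L$ with $k\in K$. Put $\lambda=\max_k\lambda_k=O(\log n)$ and $\eta=\varepsilon/(2\lambda)$.

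We write $B_\varepsilon$ as a sum of one matrix per block. The matrix of $K\times L$ is zero unless $k\in K$. For $k\in K$ it consists of $\varepsilon\rho/\lambda_k$ and the terms of (2.3) with $s\in L$.

If $S\cap L\neq\emptyset$, let $s^*$ be its member nearest to the gate, with ties broken as before. No other member of $S\cap L$ serves a client in $K$. Write $d^*=d(k,s^*)$. The matrix of the block is the sum of three nonnegative matrices:

1. The matrix $\sum_{s\in L}(\rho-d(k,s))_+\,[s\in S,\ s\ne s^*]$. Its nonnegative rank is at most $|L|$.
2. The matrix equal to $(d^*-\rho)_++e(\rho,d^*)$ if $s^*$ serves $k$, and to $(\rho-d^*)_++e(\rho,d^*)$ otherwise. Applying Corollary 4.2 to each client separately bounds its nonnegative rank by $2|K|r_\eta$.
3. The matrix $\varepsilon\rho/\lambda_k-e(\rho,d^*)$. It is nonnegative by the choice of $\eta$. It depends on $S$ only through $s^*$, so it has at most $|L|+1$ distinct columns.

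If $S\cap L=\emptyset$, the first two matrices are taken to be zero and the third is $\varepsilon\rho/\lambda_k$.

Summing over the blocks gives $\operatorname{rk}_+B_\varepsilon=O(r_\eta n\log n)$, and Lemma 2.4 completes the proof. □

Theorems 3.3, 3.4 and 4.3 together prove (1.2).

## 5. EXACT FORMULATIONS AND THE DUAL PROBLEM

In Section 3 the set of clients served by a facility was an arbitrary subset of $K$. If it is always an initial segment of a fixed ordering, the quadratic behaviour disappears. This is the content of the next theorem, also proved in the Appendix.

**THEOREM 5.1.** *Let $m\ge2$ and let $I$ be a set of at most $m$ integers in $[0,\Lambda]$. Consider the matrix with rows $(p,j)\in\mathbb R\times\{1,\dots,m\}$ and columns $(x,i)\in I\times\{0,\dots,m\}$ whose entry is $(x-p)_+$ if $j\le i$ and $(p-x)_+$ if $j>i$. Its nonnegative rank is $O(m\log^2m\log\Lambda)$.*

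It follows that Theorem 3.3(ii) is tight, up to logarithmic factors, for every shape of tree.

**THEOREM 5.2.** *A tree with $\ell$ leaves, integer edge lengths and diameter at most $\Lambda$ has an exact formulation of size $O(\ell n\log^3n\log\Lambda)$.*

PROOF. Consider a block $K\times L$ with gate $g$. Partition $K$ into at most $\ell$ sets, each lying on a path from $g$ to a leaf. Number each set by increasing distance from $g$.

A facility which serves $k$ also serves every vertex on its path to $k$. Hence each $s\in S\cap L$ serves an initial segment of each set. On one such set, its term in (2.3) is an entry of the matrix of Theorem 5.1, with $m=|K|+|L|$, $x=d(g,s)$ and $p=\rho-d(k,g)$.

Summing over $s\in S\cap L$ only adds columns together. Since the numbers $m$ add up to $O(n\log n)$ over all blocks, Lemma 2.4 gives the result. □

When the demands are fixed, sorting can supply the ordering. For $s\in V$, $U\subseteq V$ and $\rho\in\mathbb R_+^V$ define

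$$R_w(\rho;s,U)=\sum_{k\in U}w_k(d(k,s)-\rho_k)_++\sum_{k\notin U}w_k(\rho_k-d(k,s))_+ .$$

Let $W\ge2$ and put $\sigma=n\log^3n\log\Lambda\log W$.

**LEMMA 5.3.** *If $w\in\{0,\dots,W\}^V$, then $\operatorname{rk}_+R_w=O(\sigma)$.*

PROOF. Split $R_w$ according to the blocks $K\times L$ and the binary digits of the demands. Up to a power of 2, each part is zero for $s\notin L$ and otherwise has the form

$$\sum_{k\in U'}(x-p_k)_++\sum_{k\in K'\setminus U'}(p_k-x)_+ .$$

Here $K'\subseteq K$ is fixed, $U'=U\cap K'$, $x=d(g,s)$ and $p_k=\rho_k-d(k,g)$. Let $i=|U'|$, and let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the numbers $p_k$, $k\in K'$, in sorted order. The expression equals

$$\Bigl(\sum_{j\le i}(x-p_{(j)})_++\sum_{j>i}(p_{(j)}-x)_+\Bigr)+\Bigl(\sum_{j\le i}p_{(j)}-\sum_{k\in U'}p_k\Bigr).$$

The first bracket is a sum of rows of the matrix of Theorem 5.1, with $m=|K|+|L|$.

For the second bracket we follow the treatment of the permutahedron by GOEMANS [7]. Apply a sorting network with $O(m\log^2m)$ comparators (BATCHER [2]) both to $p$ and to the incidence vector $u$ of $U'$. The bracket is the total increase of $p\cdot u$. A comparator on positions $a,b$ increases this product by

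$$(p_a-p_b)_+(u_b-u_a)_++(p_b-p_a)_+(u_a-u_b)_+,$$

evaluated at the current vectors. So each comparator contributes two nonnegative rank-one terms. Summing over blocks and digits proves the lemma. □

A formulation *for a set of demand vectors* is one in which (b) is required only for $w$ in that set, and still for all $c\ge0$.

**THEOREM 5.4.** *Let the edge lengths be integers, the diameter at most $\Lambda$, and $w^1,\dots,w^q\in\{0,\dots,W\}^V$. There is an exact formulation of size $O(q\sigma)$ for the nonnegative combinations of $w^1,\dots,w^q$. For $q\le n/2$, size $q\lfloor n/2\rfloor-1$ is necessary for suitable $0$–$1$ vectors on the star of Theorem 3.3.*

PROOF. Let $w=\sum_j\mu_jw^j$ with $\mu\ge0$, and take $y$ from Theorem 2.1. Put $\rho_k=y_k/w_k$ if $w_k>0$ and $\rho_k=0$ otherwise. Let $U_s$ be the set of clients served by $s$. As in (2.5),

$$\operatorname{cost}(S)-\operatorname{OPT}(c,w)=\sum_{s\in S}\hat c_s+\sum_j\mu_j\sum_{s\in S}R_{w^j}(\rho;s,U_s)+(|S|-1)\sum_{k:w_k=0}y_k .$$

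By Lemma 5.3 this matrix has nonnegative rank $O(q\sigma)$. The construction of Lemma 2.4 turns it into a formulation.

For the lower bound, keep only $q$ clients of $K$ in the proof of Theorem 3.3(i). That proof uses (b) only for the unit demand vectors of these clients. □

Finally, fix $c$ and $w$, and let $Y$ be the set of all $y\ge0$ satisfying (2.2). KOLEN [9, Lemma 5.7] identified $Y$ with the set of contributions under which no coalition of clients pays more than it would on its own. Its face $\sum_ky_k=\operatorname{OPT}(c,w)$ is the core of the location game. The dual of (1.1) describes $Y$ with a quadratic number of inequalities.

**THEOREM 5.5.** *Let the edge lengths be integers, the diameter at most $\Lambda$, $w\in\{0,\dots,W\}^V$ and $c\ge0$. Then $Y$ and the core are projections of polyhedra described by $O(\sigma)$ inequalities.*

PROOF. A vector $y\ge0$ lies in $Y$ if and only if

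$$\Delta(y;s,U):=c_s-\sum_{k\in U}\bigl(y_k-w_kd(k,s)\bigr)\ge0$$

for all $s$ and $U$. With $\rho$ defined as in the previous proof,

$$\Delta(y;s,U)=\hat c_s+R_w(\rho;s,U)+\sum_{k\notin U:\,w_k=0}y_k .$$

For $y\in Y$, Lemma 5.3 therefore gives $\Delta=a(y)\cdot b(s,U)$ with nonnegative vectors of length $O(\sigma)$. Thus $Y$ is the projection of the system $y,z\ge0$, $\Delta(y;s,U)=z\cdot b(s,U)$ for all $s,U$. The core needs one more equation. □

## APPENDIX

We first prove Theorem 4.1. The proof lets distant intervals share rank-one terms and then compensates for the unwanted contributions. A related device, which goes back to Shitov, is used for other polytopes by KWAN, SAUERMANN & ZHAO [11].

**LEMMA 1.** *For $h\ge1$ there are $4^h\times4^h$ matrices $\pi_0\ge\pi_1\ge\dots\ge\pi_{h+1}$, ordered entrywise, where $\pi_0$ is the all-ones matrix and $\pi_{h+1}$ is the identity, such that for $0\le j\le h$*

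(i) *$\operatorname{rk}_+\pi_j\le4^j$ and $\operatorname{rk}_+(\pi_j-\pi_{j+1})\le4^{j+1}$;*

(ii) *the off-diagonal entries of $\pi_j$ are at most $H2^{-j}$, where $H=5h(h+1)$.*

PROOF. Take a complete binary tree of depth $h$. At each node except the root, assign an independent random bit to each of the $4^h$ indices. The *word* of an index at a node of depth $j$ is the sequence of its $j$ bits along the path from the root. Let $Z_j(a,a')$ count the nodes of depth $j$ at which $a$ and $a'$ have the same word, and put $\pi_j=2^{-j}Z_j$.

There are $4^j$ pairs of a node of depth $j$ and a word, and each gives one rank-one term of $\pi_j$. For $j<h$, the difference $\pi_j-\pi_{j+1}$ is the fraction of nodes of depth $j+1$ at which the two words differ in the last bit only. It is thus a sum of $4^{j+1}$ nonnegative rank-one terms. The matrix $\pi_h-\pi_{h+1}$ is nonnegative and has $4^h$ columns. This proves (i).

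Let $a\ne a'$. Given $Z_j$, the number $Z_{j+1}$ is binomial with parameters $2Z_j$ and $1/2$. So for $i\ge2$,

$$\mathbb E\Bigl(1+\frac1i\Bigr)^{Z_{j+1}}=\mathbb E\Bigl(1+\frac1{2i}\Bigr)^{2Z_j}\le\mathbb E\Bigl(1+\frac1{i-1}\Bigr)^{Z_j}.$$

Since $Z_0=1$, we get $\mathbb E\,(1+\frac1{h+1})^{Z_j}\le2$ for $j\le h$. Markov's inequality gives $\Pr(Z_j\ge H)\le2\cdot2^{-5h}$. There are fewer than $h16^h/2$ choices of $j\ge1$ and $\{a,a'\}$. Hence (ii) fails with probability at most $h2^{-h}<1$. □

PROOF OF THEOREM 4.1. Divide $[0,1)$ into $4^h$ equal half-open *cells*. Regard $\pi_j$ as a function of $(p,x)$ through their cells. Let $\bar x$ and $\bar p$ be the residues of $x$ and $p$ modulo $4^{-h}$.

For $0\le j\le h$ divide $[0,4^{-h})$ into $2^{h-j}$ half-open intervals of length $2^j8^{-h}$, called *$j$-intervals*. Put $C_j=\bar x-\bar p$ if $\bar x$ and $\bar p$ lie in the same $j$-interval, and $C_j=0$ otherwise. Let $D_0=C_0$ and $D_j=C_j-C_{j-1}$. Summation by parts gives

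$$(2)\qquad x-p=(1-\pi_{h+1})(x-p)+\sum_{j=0}^h\pi_jD_j-\sum_{j=0}^h(\pi_j-\pi_{j+1})C_j .$$

We write each signed factor as a difference of two nonnegative *pieces*.

- The pieces of $(1-\pi_{h+1})(x-p)$ are its positive and negative parts. If $x$ lies in a cell with left end $b$ and $p<b$, then $x-p=(x-b)+(b-p)$. A symmetric formula holds on the right. So each piece has nonnegative rank at most $2\cdot4^h$.
- For $j\ge1$ the pieces of $D_j$ are its positive and negative parts. Here $D_j\ne0$ only if $\bar x,\bar p$ lie in different halves of one $j$-interval. Splitting their distance at its midpoint bounds the nonnegative rank of each piece by $2\cdot2^{h-j}$.
- The pieces of $C_j$, including $D_0=C_0$, are $\bar x-b$ and $\bar p-b$ when both points lie in the $j$-interval with left end $b$. They are zero when the points lie in different $j$-intervals. Each has nonnegative rank at most $2^{h-j}$.

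Substitute in (2), and collect the terms with a plus sign in $\varphi^+$ and those with a minus sign in $\varphi^-$. Then $\varphi^+-\varphi^-=x-p$. By Lemma 1(i), both have nonnegative rank $O(4^h+\sum_j4^j2^{h-j})=O(4^h)$.

*Case 1: $x$ and $p$ lie in the same cell.* All $\pi_j$ equal 1, so only the middle sum of (2) contributes. If $\bar x,\bar p$ lie in different 0-intervals, just one piece of it is nonzero. Otherwise only the pieces of $D_0$ can be nonzero. Hence $\min(\varphi^+,\varphi^-)\le8^{-h}$.

*Case 2: $x$ and $p$ lie in different cells.* The first term of (2) contributes to only one of $\varphi^+,\varphi^-$. The pieces of $C_j$ and $D_j$ are at most $2^j8^{-h}$, and their multipliers are at most $H2^{-j}$. Hence $\min(\varphi^+,\varphi^-)\le2(h+1)H8^{-h}$.

Take the least $h\ge1$ with $2(h+1)H8^{-h}\le\eta$. Then $8^h=O(\eta^{-1}\log^3(1/\eta))$, which gives the stated bound on $4^h$. □

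We turn to Theorem 5.1. From here on, primed coordinates belong to rows, unprimed ones belong to columns, and capitals denote their differences, as in $X=x-x'$. For an integer $z$ put $z_1=\lfloor z/2\rfloor$ and $z_2=\lceil z/2\rceil$. Define

$$F(X,Y)=\tfrac12\bigl(|X|+|Y|-|X-Y|\bigr),\qquad E(X,Y)=(X\operatorname{sgn}Y)_+\quad(Y\ne0).$$

Since $E(X,Y)=\frac12(|X|+X\operatorname{sgn}Y)$, we have

$$(3)\qquad E(X,Y)=F(X,Y)+E(X-Y,Y).$$

The recursion in the next lemma is that of Batcher's odd–even merge [2].

**LEMMA 4.** *Let $x,y,x',y'$ range over the integers of absolute value at most $m$, where $m\ge2$. Then $F(X,Y)$ has nonnegative rank $O(m\log m)$. If $y$ is restricted to odd and $y'$ to even values, then*

$$F^*=F(X,Y)-\tfrac12\,[\,x-y=x'-y'\text{ and this number is odd}\,]$$

*is nonnegative and satisfies the same bound.*

PROOF. Put $X_i=x_i-x_i'$, $Y_i=y_i-y_i'$ and $D_i=X_i-Y_i$. Both roundings are monotone, so $|X|=|X_1|+|X_2|$, and likewise for $Y$. Hence

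$$F(X,Y)=F(X_1,Y_1)+F(X_2,Y_2)+G,\qquad G=\tfrac12\bigl(|D_1|+|D_2|-|D_1+D_2|\bigr)\ge0.$$

A column of $G$ is determined by the pair $(x_1-y_1,\,x_2-y_2)$. Its two entries differ by at most 1, so there are $O(m)$ such pairs. The nonnegative rank $r(m)$ of $F$ thus satisfies $r(m)\le2r(\lceil m/2\rceil)+O(m)$, with $r(1)=O(1)$.

Where the indicator in $F^*$ is 1, $x$ is even and $x'$ is odd. Then $D_1=1$, $D_2=-1$ and $G=1$. We can therefore subtract half the indicator from $G$. The result is nonnegative, and its columns are still determined by the same pairs. □

**LEMMA 5.** *Let $x,x',y,y'$ be integers in $[0,m]$, with $y$ odd and $y'$ even. Then $E(X,Y)$ has nonnegative rank $O(m\log^2m)$.*

PROOF. For $2^j\le4m$ let $A_j$ be the matrix with rows $(z',y')$, columns $(z,y)$ and entries

$$E(Z-Y,Y)=(Z\operatorname{sgn}Y-|Y|)_+,\qquad z,z'\in\{0,\dots,2^j\}.$$

Taking $z=x+y$ and $z'=x'+y'$ shows that our matrix is a submatrix of $A_j$ once $2^j\ge2m$. Also $A_0=0$, because $|Y|\ge1$. It suffices to prove

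$$\operatorname{rk}_+A_j\le\operatorname{rk}_+A_{j-1}+O(m\log m).$$

For integers $a,a'$, the four differences $a_i-a'_{i'}$ have sum $2(a-a')$. No two of them have opposite signs, unless $a=a'$ is odd, in which case they are $0,0,1,-1$. So

$$E(a-a',Y)=\tfrac12\sum_{i,i'}E(a_i-a'_{i'},Y)-\tfrac12[a=a'\text{ is odd}].$$

Apply (3) to $X=Z-Y$, and then apply this identity with $a=z-2y$ and $a'=z'-2y'$. We obtain

$$A_j(z',y';z,y)=F^*+\tfrac12\sum_{i,i'}A_{j-1}(z'_{i'},y';z_i,y),$$

where $F^*$ is evaluated at $x=z-y$ and $x'=z'-y'$. The last sum arises from $A_{j-1}$ by adding pairs of rows and pairs of columns, so its nonnegative rank is at most $\operatorname{rk}_+A_{j-1}$. Lemma 4 bounds the nonnegative rank of $F^*$. □

PROOF OF THEOREM 5.1. With $y=2i+1$ and $y'=2j$, the entry is $E(x-p,Y)$.

First let $p\in I$. Let $\psi_b(x)$ count the gaps between consecutive elements of $I$ which lie to the left of $x$ and whose length has binary digit $b$ equal to 1. Each $\psi_b$ is nondecreasing with values in $\{0,\dots,m\}$, and $x-\min I=\sum_b2^b\psi_b(x)$. Hence

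$$E(x-p,Y)=\sum_b2^bE\bigl(\psi_b(x)-\psi_b(p),Y\bigr).$$

There are $O(\log\Lambda)$ terms, and Lemma 5 applies to each.

If $p$ lies between two consecutive elements of $I$, its row is a convex combination of their rows. If $p$ lies outside the range of $I$, its row is that of the nearest element plus a nonnegative function of $i$. These last rows need only $m+1$ further rank-one terms. □
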